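# Weak Convergence in Semiparametric Partially Identified Models: A Linear System Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Escanciano and Zhu (2012). The theorem states that a semiparametric GMM estimator, indexed by an unidentified nuisance parameter, converges weakly to a Gaussian process, even if the moments are misspecified or nonsmooth. It assumes uniform consistency, an approximate first-order condition, smooth population moments with a nonsingular Hessian, stochastic equicontinuity and an asymptotically linear first-step effect. The proof expands one vector once, multiplies it by one matrix, and solves the resulting linear system. It needs no preliminary rate for the GMM estimator. The hypotheses are taken in the form in which the original proof uses them. This form is stronger than their printed wording in four places, and examples show that the theorem is false if any one of the four is left as printed.

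**Keywords:** Partial identification; Misspecified GMM; Semiparametric models; Weak convergence.

**JEL classification:** C13, C14

## 1 Introduction

An economic parameter that the data do not identify often becomes identified once some other parameter is fixed. Escanciano and Zhu (2012, EZ hereafter) study this situation for the restrictions

$$E[\psi(W,\theta,h_0,\tau)]=0, \tag{1}$$

where $\theta\in\Theta\subset\mathbb R^{d_\theta}$ is the parameter of interest, $h_0\in\mathcal H$ is a nuisance function and $\tau\in\mathcal T$ is not identified. Each $\tau$ determines a pseudo-true value $\theta_0(\tau)$ and a two-step GMM estimator $\widehat\theta(\tau)$. Their central result, Theorem 3.2, gives the Gaussian limit of the process

$$Z_n(\tau):=\sqrt n\{\widehat\theta(\tau)-\theta_0(\tau)\}$$

over a set that includes values of $\tau$ at which (1) has no solution. Their confidence region for the identified set rests on this limit.

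The difficulty is that the first-order condition is a product of two averages, the sample moment and the sample Jacobian. Under misspecification both contribute to the limit. EZ expand both factors and multiply them out to obtain a uniform $\sqrt n$ rate. They then use the rate to expand both factors again, and multiply out a second time to find the limit.

In the proof given here, the two estimation errors form a single vector $e_n$. By an exact identity, the scaled first-order condition is $\widehat Qe_n$, where the matrix $\widehat Q$ only has to be consistent. One expansion of $e_n$ therefore gives a linear system for $Z_n$ with convergent coefficients, and solving it proves the theorem. This removes the rate step, the second round of expansions and all products of expansions. The only limit theorems invoked are the continuous mapping theorem and Slutsky's lemma.

The ingredients have precedents. Solving a linearized first-order condition is the classical mean value argument for smooth GMM; see Newey and McFadden (1994) and, under misspecification, Hall and Inoue (2003). For smooth parametric models, Kang (2026) writes the influence function in terms of the stacked moment and Jacobian, with the factorization $A_0=QJ$ used below. EZ also stack the two, in the statement of their theorem. Mean value arguments differentiate the sample moments, which is not possible here. I replace them by writing a remainder as a small matrix times the increment, a device familiar from Carathéodory's definition of the derivative; see Acosta and Delgado (1994).

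For nonsmooth moments the standard route establishes the rate first. It is followed by Chen, Linton and Van Keilegom (2003), from whom the treatment of the first step derives. It is also followed by Portier (2015, Theorem 2) for Z-estimators indexed by a parameter. Neither result covers the present problem: the former assumes correct specification, and the latter concerns an estimating equation that is a single average. The contribution here is to make the direct argument work with nonsmooth moments, a first step and misspecification, uniformly in $\tau$. All statements about EZ refer to their draft of May 12, 2012. I have not checked them against the revision, Escanciano and Zhu (2013).

Section 2 introduces four examples that call for care in stating the hypotheses. Section 3 states the theorem and compares its hypotheses with those of EZ. Section 4 returns to the examples, and Section 5 concludes. The proofs are in the Appendix. The proof of the theorem uses only the notation and assumptions of Section 3.

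## 2 Motivational Examples

In each example $W=\pm1$ with equal probabilities, $\overline W$ is the mean of an i.i.d. sample, $\Theta=[-2,2]$ and $\theta_0\equiv0$. The estimator is an exact minimizer of the Euclidean norm of the sample moment. When $h$ appears, $\mathcal H=\mathbb R$ and $h_0=0$. Only Example 4 depends on $\tau$.

**Example 1 (Random Jacobian)** Let $\psi=(\theta,\,1+\theta w)'$. Then $\widehat\theta=-\overline W/(1+\overline W^2)$, so $Z_n\rightsquigarrow N(0,1)$.

**Example 2 (Interaction with the First Step)** Let $\psi=(\theta,\,1-h|\theta|^{5/4})'$ and $\widehat h=n^{-1/3}$. The squared criterion is even, equals one at zero, is below one for small $\theta\ne0$, and is at least one for $|\theta|\ge1$. It therefore has a minimizer $\widehat\theta\in(0,1)$, which satisfies

$$\widehat\theta^{3/4}=\tfrac54\,\widehat h\,(1-\widehat h\,\widehat\theta^{5/4}).$$

Hence $\widehat\theta\sim(5/4)^{4/3}n^{-4/9}$ and $Z_n\to\infty$.

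**Example 3 (Discontinuity in the Nuisance Parameter)** Let $\psi=\theta-w\,1(h\neq0)$ and $\widehat h=1/n$. Then $\widehat\theta=\overline W$, so $Z_n\rightsquigarrow N(0,1)$.

**Example 4 (Nonuniform Smoothness)** Let $\psi=\theta+\tau\arctan(\theta/\tau)-w$ with $\mathcal T=(0,1]$. The sample moment has a unique zero, which satisfies $|\widehat\theta(\tau)|\le|\overline W|$ and $|\widehat\theta(\tau)-\overline W|\le\pi\tau/2$. Also $\widehat\theta(1)=\overline W/2+O(|\overline W|^3)$. The estimator is thus uniformly consistent, but

$$\sup_{k\in\mathbb N}|Z_n(1/k)-Z_n(1)|\ \ge\ \tfrac12\sqrt n\,|\overline W|+o_P(1). \tag{2}$$

## 3 Inference

The observations $W_1,\dots,W_n$ are i.i.d. copies of $W$. Write $E_n$ for the sample mean, $\mathbb G_n:=\sqrt n(E_n-E)$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. Expectations are assumed to exist and hold estimated arguments fixed. The set $\mathcal H$ carries a pseudo-metric $\|\cdot\|_{\mathcal H}$. Its elements may depend on $(\theta,\tau)$, in which case derivatives in $\theta$ are total derivatives.

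Let $\mathcal T_0$ be the set of $\tau$ at which (1) has a solution, and let $\mathcal T_0^\delta$ be its $\delta$-enlargement in $\mathcal T$. Weak convergence, denoted by $\rightsquigarrow$, is in the sense of Hoffmann-Jørgensen in $\ell^\infty(\mathcal T_0^\delta)$. The arguments $W$ and $\tau$ are usually suppressed. *All order symbols are uniform in $\tau\in\mathcal T_0^\delta$*, and stochastic ones refer to outer probability.

Put $M(\theta,h):=E\psi(\theta,h)\in\mathbb R^{d_\psi}$ and $V_\theta(\theta,h):=\partial M(\theta,h)/\partial\theta'$. For a fixed symmetric positive definite matrix $\Xi$, the value $\theta_0$ minimizes $M(\theta,h_0)'\Xi M(\theta,h_0)$ over $\Theta$. Abbreviate $M:=M(\theta_0,h_0)$ and $V:=V_\theta(\theta_0,h_0)$.

As in EZ, a $d_\psi\times d_\theta$ matrix function $\psi_\theta$ plays the role of the Jacobian of $\psi$, although $\psi$ need not be differentiable. Let $vec$ stack the rows of a matrix into a column, and define

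$$f:=\begin{pmatrix}\psi\\ vec\,\psi_\theta\end{pmatrix},\qquad F:=\begin{pmatrix}M(\cdot,\cdot)\\ vec\,V_\theta(\cdot,\cdot)\end{pmatrix},\qquad J:=\frac{\partial F(\theta_0,h_0)}{\partial\theta'}=\begin{pmatrix}V\\ V_{\theta\theta}\end{pmatrix}.$$

The pathwise derivative of $F$ at $h_0$ is

$$F_h(\theta)[h-h_0]:=\lim_{\lambda\downarrow0}\frac{F(\theta,h_0+\lambda(h-h_0))-F(\theta,h_0)}{\lambda},$$

with blocks $V_h(\theta)[h-h_0]$ and $vec\,V_{\theta h}(\theta)[h-h_0]$. Finally, set

$$B_0:=V'\Xi,\qquad D_0:=M'\Xi\otimes I_{d_\theta},\qquad Q:=[B_0\ \ D_0],\qquad A_0:=QJ=V'\Xi V+D_0V_{\theta\theta}.$$

With these conventions $D_0\,vec\,U=U'\Xi M$ for every $d_\psi\times d_\theta$ matrix $U$.

### 3.1 Weak Convergence

Given a positive sequence $\delta_n\to0$, let

$$N_n:=\{(\theta,h,\tau)\in\Theta\times\mathcal H\times\mathcal T_0^\delta:\ |\theta-\theta_0(\tau)|\le\delta_n,\ \|h-h_0\|_{\mathcal H}\le\delta_n\}.$$

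Conditions on $N_n$ are required for every such sequence and all large $n$, with $o(1)$ uniform on $N_n$ and $c$ a constant. The numbering follows Assumption A2 of EZ.

**Assumption A:** Each $\theta_0(\tau)$ is interior to $\Theta$, and $\widehat\theta-\theta_0=o_P(1)$. Moreover:

(i) Jacobian: on $N_n$,
$$|E\psi_\theta(\theta,h)-V_\theta(\theta,h)|\le o(1)|\theta-\theta_0|+c\|h-h_0\|_{\mathcal H}^2.$$
This holds in particular if $E\psi_\theta=V_\theta$.

(ii) First-order condition: $\{E_n\psi_\theta(\widehat\theta,\widehat h)\}'\,\Xi\,E_n\psi(\widehat\theta,\widehat h)=o_P(n^{-1/2})$.

(iii) Smoothness in $\theta$: $A_0$ is nonsingular; $M$, $J$ and $A_0^{-1}$ are bounded in $\tau$; and on $N_n$,
$$|F(\theta,h_0)-F(\theta_0,h_0)-J(\theta-\theta_0)|\le o(1)|\theta-\theta_0|.$$

(iv) Smoothness in $h$: on $N_n$ the derivative $F_h$ exists, and
$$|F(\theta,h)-F(\theta,h_0)-F_h(\theta)[h-h_0]|\le c\|h-h_0\|_{\mathcal H}^2, \tag{3}$$
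$$|F_h(\theta)[h-h_0]-F_h(\theta_0)[h-h_0]|\le o(1)|\theta-\theta_0|. \tag{4}$$

(v) First step: $\Pr(\widehat h\in\mathcal H)\to1$ and $\|\widehat h-h_0\|_{\mathcal H}=o_P(n^{-1/4})$.

(vi) Stochastic equicontinuity: $\sup_{N_n}|\mathbb G_nf(\theta,h)-\mathbb G_nf(\theta_0,h_0)|=o_P(1)$.

(vii) First-step effect: $\sqrt nF_h(\theta_0)[\widehat h-h_0]=\mathbb G_n\varphi+o_P(1)$ for a mean-zero influence function $\varphi(W,\tau)$. The functions $s(\cdot,\tau):=f(\cdot,\theta_0,h_0,\tau)+\varphi(\cdot,\tau)$ form a Donsker class. That is, $\mathbb G_ns\rightsquigarrow G$, a tight centered Gaussian process with covariance $K(\tau_1,\tau_2):=Cov(s(W,\tau_1),s(W,\tau_2))$.

**Theorem 3.1** *Under Assumption A,*

$$Z_n=-A_0^{-1}Q\,\mathbb G_ns+o_P(1). \tag{5}$$

*Consequently $Z_n\rightsquigarrow L$ in $\ell^\infty(\mathcal T_0^\delta)$, where $L$ is a centered Gaussian process with covariance*

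$$C(\tau_1,\tau_2)=A_0(\tau_1)^{-1}Q(\tau_1)\,K(\tau_1,\tau_2)\,Q(\tau_2)'\{A_0(\tau_2)'\}^{-1}.$$

**Remark 3.1** This is the conclusion of Theorem 3.2 of EZ. Their conditions that $V$ have full rank and that the second derivative be continuous are not used. Nor is the $O_P(|\widehat\theta-\theta_0|^2)$ remainder in their expansion of the Jacobian, which two continuous derivatives would not supply.

### 3.2 Comparison with the Original Assumptions

Assumption A makes three conventions of EZ explicit: $vec$ runs over rows, influence functions have mean zero, and neighborhoods are centered at $\theta_0(\tau)$. Beyond these, it strengthens their printed wording in four places. In each, their proof uses the stronger form at the estimators.

**(P1)** In place of A(i), they print $\sup_{N_n}|E_n\psi_\theta-V_\theta|=o_P(1)$. Part (1) of their proof expands $E\psi_\theta$ with the derivatives of $V_\theta$, and so identifies the two functions up to the error in A(i).

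**(P2)** Their conditions (10) and (12) have $o(1)\delta_n$ on the right of (4). Their proof enters this remainder as $o_P(|\widehat\theta-\theta_0|)$.

**(P3)** The $\psi$ block of their condition (vi) subtracts $\mathbb G_n\psi(\theta_0,h)$. This is evidently a misprint: their $\psi_\theta$ block and their proof both have $h_0$.

**(P4)** They state twice continuous differentiability and nonsingularity of $A_0$ for each $\tau$, bound only $|V|$ and $1/|V|$, and do not mention uniformity in (ii). Their proof uses (ii) and the Taylor expansions uniformly in $\tau$. It treats $M$ and $J$ as bounded when discarding products, and $A_0^{-1}$ as bounded when deducing the uniform rate.

The changes in (P3) and (P4) correct a misprint and supply implicit uniformity. Those in (P1) and (P2) serve to control the matrix

$$b_n:=E\psi_\theta(\widehat\theta,\widehat h)-V_\theta(\widehat\theta,\widehat h)+V_{\theta h}(\widehat\theta)[\widehat h-h_0]-V_{\theta h}(\theta_0)[\widehat h-h_0].$$

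If these two conditions are left as printed, the same argument determines exactly when (5) is true.

**Proposition 3.1** *Let Assumption A hold with A(i) and (4) replaced by their printed forms in (P1) and (P2). Suppose that, with probability tending to one, $\Theta$ contains the segment from $\theta_0(\tau)$ to $\widehat\theta(\tau)$ for every $\tau$, as it does when $\Theta$ is convex. Then (5) holds if and only if*

$$\sqrt n\,b_n'\Xi M=o_P(1)(1+|Z_n|). \tag{6}$$

Condition (6) is automatic under correct specification, where $M\equiv0$.

## 4 The Examples Revisited

Example $k$ satisfies the printed Assumption A2 of EZ, and all of Assumption A except the change described in (P$k$). Yet the conclusion of the theorem fails.

Take $\Xi=I$ and $\varphi=0$ throughout. In all four examples $M(\cdot,h_0)$ is smooth, $V$ and $A_0$ are nonzero constants, $F$ is affine in $h$, and $F_h(\theta_0)=0$. The function $s$ is bounded and free of $\tau$. In Examples 2–4, take $\psi_\theta=\partial\psi/\partial\theta$. It is nonrandom and equals $V_\theta$, and the first-order condition holds exactly.

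Examples 1 and 2 describe one index at which the model is misspecified. To make $\mathcal T_0$ nonempty, adjoin a second index within distance $\delta$, with $\psi=(\theta,0)'$ and $\psi_\theta=(1,0)'$. Every condition is trivial there.

In *Example 1*, take $\psi_\theta=(1,\,2w+\theta)'$. Then $|E_n\psi_\theta-V_\theta|\le2|\overline W|+\delta_n$ on $N_n$, so the printed condition (i) holds. The left side of A(ii) equals $\overline W^3/(1+\overline W^2)^2=o_P(n^{-1/2})$. The supremum in A(vi) is at most $\delta_n\sqrt n|\overline W|$. Since $A_0=1$ and $Qs=2w$, the asserted limit is $N(0,4)$. The actual limit is $N(0,1)$.

In *Example 2*, the left side of (4) is $O(\delta_n^{5/4})$ on $N_n$, so the printed bound holds. All empirical processes vanish and the asserted limit is zero, whereas $Z_n\to\infty$.

In *Example 3*, $\mathbb G_n\psi(\theta,h)$ does not depend on $\theta$, so the printed condition (vi) holds. Here $s=(0,1)'$ and the asserted limit is zero. The actual limit is $N(0,1)$.

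In *Example 4*, $\mathbb G_nf$ does not depend on $(\theta,h)$, and $V=2$, $A_0=4$, $s=(-w,2)'$. The asserted covariance is $C\equiv1/4$, so $\sup_k|L(1/k)-L(1)|=0$ almost surely. This functional is continuous on $\ell^\infty$, so $Z_n\rightsquigarrow L$ would contradict (2).

## 5 Conclusions

Under the hypotheses that its original proof uses, the weak convergence theorem of EZ follows from one expansion and one exact identity. The uniform $\sqrt n$ rate is then a consequence of the theorem. As in EZ, the approximate first-order condition is a hypothesis, and with nonsmooth moments it has to be verified in each application.

## 6 Appendix: Mathematical Proofs

Two standard facts are used. If $X_n\rightsquigarrow X$ and $g$ is continuous, then $g(X_n)\rightsquigarrow g(X)$. If $X_n\rightsquigarrow X$ and $Y_n-X_n=o_P(1)$, then $Y_n\rightsquigarrow X$. See van der Vaart and Wellner (1996, Theorem 1.3.6 and Lemma 1.10.2).

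PROOF OF THEOREM 3.1: By consistency and A(v), choose $\delta_n\to0$ so slowly that, with probability tending to one, $(\widehat\theta(\tau),\widehat h,\tau)\in N_n$ for all $\tau$. Put $\widehat M:=E_n\psi(\widehat\theta,\widehat h)$ and $\widehat V:=E_n\psi_\theta(\widehat\theta,\widehat h)$. Write $\approx$ for equality up to $o_P(1)(1+|Z_n|)$. By A(i),

$$e_n:=\sqrt n\begin{pmatrix}\widehat M-M\\ vec(\widehat V-V)\end{pmatrix}\approx\mathbb G_nf(\widehat\theta,\widehat h)+\sqrt n\{F(\widehat\theta,\widehat h)-F(\widehat\theta,h_0)\}+\sqrt n\{F(\widehat\theta,h_0)-F(\theta_0,h_0)\}.$$

The first term is $\approx\mathbb G_nf(\theta_0,h_0)$ by A(vi). The second is $\approx\sqrt nF_h(\theta_0)[\widehat h-h_0]\approx\mathbb G_n\varphi$ by A(iv), A(v) and A(vii). The third is $\approx JZ_n$ by A(iii). Any remainder $R\approx0$ equals $a+(aZ_n')Z_n$ with $a:=R/(1+|Z_n|^2)$, and both $a$ and $aZ_n'$ are $o_P(1)$. Hence

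$$e_n=\mathbb G_ns+\{J+o_P(1)\}Z_n+o_P(1). \tag{7}$$

Now $\mathbb G_ns=O_P(1)$, $J$ is bounded and $Z_n/\sqrt n=o_P(1)$. Dividing (7) by $\sqrt n$ thus gives $\widehat V=V+o_P(1)$, so that $\widehat Q:=[\widehat V'\Xi\ \ D_0]=Q+o_P(1)$. Since $\theta_0$ is an interior minimizer, $V'\Xi M=0$. Therefore

$$\widehat Qe_n=\sqrt n\{\widehat V'\Xi(\widehat M-M)+(\widehat V-V)'\Xi M\}=\sqrt n\,\widehat V'\Xi\widehat M, \tag{8}$$

which is $o_P(1)$ by A(ii). Multiply (7) by $\widehat Q$. As $Q$ is bounded and $QJ=A_0$,

$$\{A_0+o_P(1)\}Z_n=-Q\,\mathbb G_ns+o_P(1). \tag{9}$$

Because $A_0^{-1}$ is bounded, with probability tending to one the matrix on the left is invertible for all $\tau$, with inverse $A_0^{-1}+o_P(1)$. This proves (5). Multiplication by the bounded matrix function $-A_0^{-1}Q$ is continuous and linear on $\ell^\infty$. So $Z_n\rightsquigarrow L:=-A_0^{-1}QG$, which is centered Gaussian with covariance $C$. ■

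PROOF OF PROPOSITION 3.1: Keep the notation above. The printed condition (i) at $(\theta_0,h_0)$ and the law of large numbers give $E\psi_\theta(\theta_0,h_0)=V$ for each $\tau$. The same condition then gives $n^{-1/2}\mathbb G_n\psi_\theta(\theta_0,h_0)=o_P(1)$. Since also $n^{-1/2}\mathbb G_ns=o_P(1)$, A(vii) yields $V_{\theta h}(\theta_0)[\widehat h-h_0]=o_P(1)$.

Together with A(iii), (3) and the printed form of (4), this shows that $V_\theta(\theta,\widehat h)=V+o_P(1)$ uniformly on the segment from $\theta_0$ to $\widehat\theta$. The printed condition (i) now gives $\widehat V=V+o_P(1)$, and hence $\widehat Q=Q+o_P(1)$. The mean value theorem, applied to each coordinate, gives

$$\sqrt n\{M(\widehat\theta,\widehat h)-M(\theta_0,\widehat h)\}=\{V+o_P(1)\}Z_n.$$

Combining this with (3) at $\theta_0$ and A(v)–(vii) shows that the first block of (7) is unchanged. In the second block, retain the two terms previously bounded by A(i) and (4). They add $\sqrt n\,vec\,b_n$. Identity (8) still holds, so multiplication by $\widehat Q$ gives

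$$\{A_0+o_P(1)\}Z_n+Q\,\mathbb G_ns+\sqrt n\,b_n'\Xi M=o_P(1). \tag{10}$$

If (6) holds, split $R=\sqrt n\,b_n'\Xi M$ as in the derivation of (7). Then (10) becomes (9), and (5) follows. Conversely, (5) implies $Z_n=O_P(1)$ and $A_0Z_n+Q\mathbb G_ns=o_P(1)$. Then (10) gives $\sqrt n\,b_n'\Xi M=o_P(1)$, and so (6) holds. ■
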